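# A BARRIER FUNCTION METHOD WITH A CURVATURE TEST FINDS LOCAL MINIMIZERS OF GENERICALLY TILTED SMOOTH MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak, Higgins and Mayne proved that the accumulation points of their integral barrier method for semi-infinite minimax problems are stationary. We add to the inner loop a lower bound on the Hessian of the barrier. For almost every linear perturbation (tilt) of the cost, every bounded sequence of iterates then converges to a strict local minimizer. The data must be of class $C^r$, $r=650dn^2$, where $n$ and $d$ are the dimensions of the design and index variables. In general the test involves both the design variable and the level, and the inner loop may lower the level. For analytic data, or a large barrier exponent, the Hessian in the design variable suffices and the level rule can be left unchanged. The inner maximizers may be degenerate and infinite in number. Examples show that the exceptional tilts cannot be removed, and that $C^{d-1}$ data do not suffice when $n=2$ and $d\ge2$.

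## KEY WORDS

Barrier function methods, semi-infinite minimax problems, local minimizers, generic tilts, quantitative Sard theorems.

## 1. INTRODUCTION

The barrier method of Polak, Higgins and Mayne [Pol.1] solves semi-infinite minimax problems without locating the inner maximizers or assuming that they are finite in number. Its convergence theorem ([Pol.1], Theorem 3.5) states that accumulation points are stationary, which does not exclude saddle points or maximizers. We ask whether an inner solver that seeks local minimizers of the barrier leads to local minimizers of the original problem.

Let $T=[0,1]^d$ and $\underline l=\{1,\dots,l\}$. For a *tilt* $v\in\mathbb R^n$ we consider

$$\mathbf{MMP}_v:\quad\min_{x\in\mathbb R^n}\psi_v(x),\qquad\psi_v(x)\triangleq\psi(x)-\langle v,x\rangle,\qquad\psi(x)\triangleq\max_{k\in\underline l}\max_{t\in T}\phi^k(x,t).\tag{1.1}$$

Ordinary functions are included as functions constant in $t$. The barrier is

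$$p_v(x,\alpha)\triangleq\sum_{k\in\underline l}\int_T\frac{dt}{(\alpha-\phi^k(x,t)+\langle v,x\rangle)^q},\qquad\alpha>\psi_v(x),\tag{1.2}$$

where $q\ge2d-1$ is an integer. The barrier of [Pol.1] is the case $d=q=1$.

The difficulty is that $p_v$ depends on the volume of the set of near-maximizers, of which $\psi$ knows nothing. Variations of this volume can create local minimizers of the barrier at every scale, even at a nondegenerate maximizer of $\psi$ (Section 4). Theorem 3.9 shows that, for sufficiently smooth data, this can mislead the method only for a null set of tilts. Theorem 3.6 gives a finite-accuracy version, with exponents independent of $n$ and $d$.

Integral smoothing and sampling methods for semi-infinite problems are studied in [Aus.1, Xu.1, Luo.1], and limits of gradients of definable smoothings in [Sch.1]. In the nonconvex case, the limits of the approximate stationary points computed by these methods are shown to satisfy first order conditions. For finitely many constraints, barrier methods yield weak second order conditions under regularity hypotheses [Fia.1, Gou.1]; see [Ara.1] for the semidefinite case. The usual way to carry such results over to (1.1) is local reduction [Het.1], which needs finitely many nondegenerate maximizers. Since a tilt does not change the maximizers at any $x$, this assumption is not available here. Guan and So [Gua.1] compute Goldstein approximate second order stationary points of nonsmooth problems, but such points need not be local minimizers.

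The use of generic tilts goes back to [Spi.1]. The closest results known to us are those of Davis and Drusvyatskiy [Dav.1] and Davis, Drusvyatskiy and Jiang [Dav.2]. They prove that randomized proximal and subgradient methods converge only to local minimizers for almost all tilts of a definable weakly convex function. Their proofs rest on active manifolds. Our $C^r$ theorem does not need definability, and it covers problems that lack active manifolds for a set of tilts of positive measure. It also holds for every run, whatever inner solver is used.

We borrow from Yomdin [Yom.1] the idea of counting Taylor cells and applying semialgebraic bounds in each. We also use an inequality of Glaeser type [Gla.1], an integration by parts in the spirit of [Bra.1], and Minty's parametrization [Min.1].

Section 2 states the algorithm, Section 3 proves convergence, and Section 4 gives examples. Section 5 lists what remains open. The Appendix describes an inner solver.

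## 2. THE ALGORITHM

**Assumption 1:** Each $\phi^k$ and $\nabla_x\phi^k$ is continuous, and $\phi^k(x,\cdot)$ is Hölder continuous with exponent $1/2$, uniformly for $x$ in compact sets. ■

**Assumption 2:** Each $\phi^k$ is of class $C^r$ on a neighborhood of $\mathbb R^n\times T$, where $r=650dn^2$. ■

Let $m\triangleq q+1\ge2d$. With a pair $(x,\alpha)$ such that $\alpha>\psi_v(x)$ we associate the slack $s$, the gap $g$, the scale $\mu$, and a probability measure $w$ on $\underline l\times T$:

$$s\triangleq\alpha-\phi^k(x,t)+\langle v,x\rangle,\quad g\triangleq\alpha-\psi_v(x),\quad\mu^{-m}\triangleq\sum_k\int_Ts^{-m}dt,\quad dw\triangleq\mu^ms^{-m}dt.\tag{2.1}$$

We write $H[\cdot]$ for the quadratic form of a symmetric matrix $H$. Let $a\triangleq\nabla_x\phi^k(x,t)$, and for $(h,\zeta)\in\mathbb R^{n+1}$ let $u\triangleq\langle a-v,h\rangle-\zeta$. Then, whenever the derivatives exist,

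$$\frac{\mu^m}q\nabla_xp_v=\int(a-v)\,dw,\qquad\frac{\mu^m}q\nabla^2p_v[h,\zeta]=\int\Big(\phi_{xx}[h]+\frac{mu^2}s\Big)dw,\tag{2.2}$$

where $\nabla^2$ is the Hessian with respect to $(x,\alpha)$. For a fixed $K>0$, consider the tests

$$\|\nabla_xp_v(x,\alpha)\|\le K,\tag{2.3a}$$
$$\nabla^2p_v(x,\alpha)\succeq-KI,\tag{2.3b}$$
$$\nabla^2_{xx}p_v(x,\alpha)\succeq-KI.\tag{2.3c}$$

Throughout, $X$ and $V_0$ are arbitrary compact cubes in $\mathbb R^n$, with $x\in X$ and $v\in V_0$. The positive constants $C$, $c$, and those implicit in $O(\cdot)$, depend only on the data, $q$, $K$, $X$ and $V_0$.

**Lemma 2.1:** Suppose that Assumption 1 holds.

(a) We have $g\le l\mu$, and $\int s^\kappa dw\le l\mu^\kappa$ for $0<\kappa\le m$. Moreover $\mu\to0$ uniformly as $g\to0$.

(b) Under Assumption 2, $g\ge c\mu^{m/(m-d)}\ge c\mu^2$ whenever $\mu\le1$, and $p_v\to\infty$ uniformly as $g\to0$.

(c) If pairs $(x_i,\alpha_i)$ satisfy (2.3a), $x_i\to\hat x$ and $g_i\to0$, then $0\in\partial\psi_v(\hat x)$.

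**Proof:** (a) Since $\int s^mdw=l\mu^m$ and $s\ge g$, Jensen's inequality gives the two bounds. Integrating over a cube with one vertex at a maximizer, we obtain
$$\mu^{-m}\ge\int_{[0,1/2]^d}(g+C\|t\|^{1/2})^{-m}dt.$$
This tends to infinity as $g\to0$, because $m\ge2d$.

(b) Now $s$ is Lipschitz in $t$, so $s\le Cg$ on a cube of side $g/(2l)$. Hence $\mu^{-m}\ge cg^{d-m}$. Also $p_v\ge\int_{[0,1/2]^d}(g+C\|t\|)^{-q}dt$, and $q\ge d$.

(c) Let $w$ be a weak limit point of the $w_i$. By (a), it is carried by the maximizers at $\hat x$. By (2.2), $\int\nabla_x\phi^k(\hat x,t)\,dw=v$. Finally, $\partial\psi(\hat x)$ is the convex hull of the gradients at the maximizers [Cla.1]. ■

**Algorithm 1** (Minimizes $\psi_v(\cdot)$).

*Data:* $x_{-1},x_0\in\mathbb R^n$, $K>0$, and a summable sequence $\eta_i>0$.

*Step 0:* Set $i=0$.

*Step 1:* Set $\alpha_i=\frac12(\psi_v(x_{i-1})+\psi_v(x_i))$, adding $\eta_i$ if the two values are equal. Let $y_i$ be one of $x_{i-1},x_i$ with the smaller value.

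*Step 2:* Starting from $y_i$, find by any method a pair $(x_{i+1},\beta_i)$, with $\psi_v(x_{i+1})<\beta_i\le\alpha_i$, that satisfies (2.3a) and the chosen curvature test, (2.3b) or (2.3c).

*Step 3:* Increase $i$ by one and return to Step 1. ■

Three observations are in order.

(i) With $d=q=1$, $\beta_i=\alpha_i$ and no curvature test, this is Algorithm 2 of [Pol.1]. Some curvature test is needed: for $\psi(x)=-x^2$ and any $v$, the constant sequence at the maximizer of $\psi_v$ satisfies (2.3a).

(ii) Suppose that Assumption 2 holds and $\psi_v$ has bounded level sets. Then $p_v(\cdot,\alpha_i)$ has a minimizer, and all points near any local minimizer satisfy (2.3a) and (2.3c) with $\beta_i=\alpha_i$. The Appendix shows how to satisfy (2.3a) and (2.3b) in finitely many steps.

(iii) By (2.2), both curvature tests hold automatically when the $\phi^k$ are convex and $C^2$ in $x$.

We call a pair **acceptable** if it satisfies (2.3a) and (2.3b), or if $q\ge33d$ and it satisfies (2.3a) and (2.3c).

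## 3. PROOF OF CONVERGENCE

We first replace the integrals in (2.2) by a finite system of inequalities, called a certificate. If bad certificates existed for many tilts, we could select one as a smooth function of $v$. Differentiation will show that the selected point $x(v)$ is almost monotone in $v$, and this forces $\psi_v$ to grow around it.

The first lemma holds in any o-minimal structure, in particular for semialgebraic sets. We use three standard facts [Dri.1]. Definable families have definable selections. Definable functions are $C^1$ near almost every point of their domains. The members of a definable family of subsets of $\mathbb R$ have a bounded number of components.

**Lemma 3.1:** Let $V\subset\mathbb R^n$ be a cube of side $\sigma$. The constants below depend only on the definable families.

(a) If $\{f_\pi\}$ is a definable family of real functions and $\varepsilon>0$, then
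$$\int_{V\cap\{|f_\pi|\le\varepsilon\}}\|\nabla f_\pi\|\le C\varepsilon\sigma^{n-1}.$$

(b) Let $G$ be a definable set of triples $(\pi,v,z)$ on which $z$ is bounded. Let $E_\pi$ be the set of $v\in V$ such that $(\pi,v,z)\in G$ for some $z$. If $\Lambda\ge1$ and $\operatorname{meas}E_\pi>C\sigma^{n-1}/\Lambda$, then some open ball of radius $1/\Lambda$ in $E_\pi$ carries a $C^1$ map $z(\cdot)$ with $(\pi,v,z(v))\in G$ and $\|Dz\|\le\Lambda$.

**Proof:** (a) Consider a line parallel to the $i$-th axis. Its points near which $f_\pi$ is $C^1$, and at which $|f_\pi|\le\varepsilon$ and $\pm\partial_if_\pi>0$, form boundedly many intervals and points. Each interval contributes at most $2\varepsilon$ to $\int|\partial_if_\pi|$. Now apply Fubini's theorem.

(b) Take a definable selection $z(\pi,v)$. Let $S_0$ be the set of points of $V$ near which $z(\pi,\cdot)$ is defined and $C^1$, and at which $\|Dz\|\le\Lambda$. By (a) and Markov's inequality, $\operatorname{meas}(E_\pi\setminus S_0)\le C\sigma^{n-1}/\Lambda$. For $i=1,\dots,n$, let
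$$S_i\triangleq\{v\mid v+\tau e_i\in S_{i-1}\text{ for all }|\tau|\le1/\Lambda\}.$$
These sets form definable families. Each line parallel to $e_i$ therefore meets $S_{i-1}$ in boundedly many components, and so $\operatorname{meas}(S_{i-1}\setminus S_i)\le C\sigma^{n-1}/\Lambda$. Thus $S_n$ is nonempty, and any of its points is the center of a suitable ball. ■

**Lemma 3.2:** Let $L,\Lambda\ge1$. Suppose that $x(\cdot)$ and $\alpha(\cdot)$ are $C^1$ on the open ball with center $v_0$ and radius $\varrho$, and that on this ball
$$\|Dx\|\le\Lambda,\qquad\langle\xi,Dx\,\xi\rangle\ge-\frac{\|\xi\|^2}{2L}\ \text{ for all }\xi,\qquad\|\nabla\alpha+x\|\le\kappa.$$
If $\delta\triangleq\|y-x(v_0)\|<\varrho/(2L)$, then some $v$ in the ball satisfies

$$\alpha(v)+\langle v-v_0,y\rangle-\frac L2\|y-x(v)\|^2\ge\alpha(v_0)+\frac{\delta^2}{16L\Lambda^2}-2L\kappa\delta.\tag{3.1}$$

**Proof:** The map $\Phi(\xi)\triangleq x(v_0+\xi)+\xi/L$ is strongly monotone with modulus $1/(2L)$ and Lipschitz with constant $2\Lambda$. We have $\langle\Phi(\xi)-y,\xi\rangle\ge0$ when $\|\xi\|=2L\delta$. By Brouwer's theorem, $\Phi(\xi)=y$ for some $\xi$, and $\delta/(2\Lambda)\le\|\xi\|\le2L\delta$.

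Put $v=v_0+\xi$, so that $y-x(v)=\xi/L$. Integrating $\nabla\alpha$ along the segment, we find that the left side of (3.1) is at least
$$\alpha(v_0)+\int_0^1\langle\Phi(\xi)-\Phi(\tau\xi),\xi\rangle\,d\tau-\kappa\|\xi\|\ \ge\ \alpha(v_0)+\frac{\|\xi\|^2}{4L}-\kappa\|\xi\|.\qquad■$$

Assumption 2 is in force from here through Theorem 3.6, and $\Lambda$ is larger than a suitable constant.

To remove the boundary of $T$, substitute $t^i=1/(1+e^{-\theta^i})$ and put $F^k(x,\theta)\triangleq\phi^k(x,t(\theta))$. The derivatives of $F^k$ up to order $r$ are bounded for bounded $x$ and all $\theta\in\mathbb R^d$. Also $dt=\rho(\theta)\,d\theta$, where $\rho$ decays exponentially and $\nabla\log\rho$ is bounded. Let
$$b\triangleq\nabla_\theta F^k,\qquad H\triangleq\nabla^2F^k,\qquad A\triangleq-H_{\theta\theta},\qquad B\triangleq H_{\theta x},$$
and define

$$W\triangleq(A^2+\Lambda^{-8}I)^{-1}AB,\qquad R\triangleq u+\langle b,Wh\rangle,\qquad Q(h,\zeta)\triangleq H[h,Wh]+\frac{\Lambda R^2}s.\tag{3.2}$$

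The vector $Wh$ is a regularized velocity of a maximizer when $x$ moves in the direction $h$.

**Lemma 3.3:** Let $(x,\alpha)$ be an acceptable pair such that

$$(2\Lambda)^{-32}<\mu\le\Lambda^{-32}.\tag{3.3}$$

Then, for a constant $C_0$ and all $k,\theta,\chi,h,\zeta$,

$$\langle b,\chi\rangle^2\le C_0\,s\,\big(|A[\chi]|+s^{1/3}\|\chi\|^2\big),\tag{3.4}$$
$$\int Q(h,\zeta)\,dw\ge-C\Lambda^{-4}(\|h\|^2+\zeta^2).\tag{3.5}$$

**Proof:** For a unit vector $\chi$, positivity of the slack at $\theta+\tau\chi$ gives
$$\tau\langle b,\chi\rangle\le s+\tfrac12\tau^2|A[\chi]|+C|\tau|^3.$$
Choose $\tau^2=s/(|A[\chi]|+s^{1/3})$, with either sign of $\tau$. This proves (3.4). In particular $\|b\|\le C\sqrt s$.

Let $\|h\|^2+\zeta^2=1$ and $Y\triangleq Wh$. Since $W=\operatorname{Re}\,(A-\mathrm i\Lambda^{-4}I)^{-1}B$, we have $\|Y\|\le C\Lambda^4$ and $\|D_\theta Y\|\le C\Lambda^8$. Hence $\operatorname{div}_\rho Y\triangleq\rho^{-1}\operatorname{div}(\rho Y)$ is $O(\Lambda^8)$.

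Now $u^2=R^2-\langle b,Y\rangle(2u+\langle b,Y\rangle)$ and $\nabla_\theta s^{-m}=ms^{-m-1}b$. Integration by parts over $\mathbb R^d$ gives

$$\int\Big(H_{xx}[h]+\frac{mu^2}s\Big)dw=\int\Big(H[h,Y]+\frac{mR^2}s+\langle b,(D_\theta Y)Y\rangle+(2R-\langle b,Y\rangle)\operatorname{div}_\rho Y\Big)dw.\tag{3.6}$$

We use $2R\operatorname{div}_\rho Y\le R^2/s+C\Lambda^{16}s$ and Lemma 2.1(a). Together with (2.2) and the curvature test, these give

$$\int\Big(H[h,Y]+(m+1)\frac{R^2}s\Big)dw\ge-K\mu-C\Lambda^{12}\sqrt\mu-C\Lambda^{16}\mu\ge-C\Lambda^{-4}.\tag{3.7}$$

Under (2.3b), this proves (3.5).

Under (2.3c), we have (3.7) only with $R$ replaced by $R_0\triangleq R+\zeta$, its value at $\zeta=0$. Another integration by parts gives
$$\int\langle b,Y\rangle\,dw=-\frac1q\int s\operatorname{div}_\rho Y\,dw.$$
With (2.3a), this shows that $|\int R_0\,dw|\le C\mu\Lambda^8$. Since $\zeta=\int(R_0-R)\,dw$, the Cauchy–Schwarz inequality yields
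$$\zeta^2\le C\mu^2\Lambda^{16}+2l\mu\int\frac{R^2}s\,dw.$$
Therefore
$$\int\frac{R_0^2}s\,dw\le2\int\frac{R^2}s\,dw+\frac{2\zeta^2}g\le\frac{C\mu}g\Big(\int\frac{R^2}s\,dw+\mu\Lambda^{16}\Big).$$
For $q\ge33d$, Lemma 2.1(b) gives $\mu/g\le C\Lambda^{32d/(32d+1)}=o(\Lambda)$. Thus (3.5) holds in this case too. ■

Let $N\triangleq5n^2$ and $\ell\triangleq\Lambda^{-1/(18dn^2)}$. Cover $X$, and the set $\{\|\theta\|_\infty\le(\log\Lambda)^2\}$, by grids of cubes of side $\ell$. A **cell** $\pi$ consists of a cube $X_\pi$ of the first grid and, for each $j=1,\dots,N$, an index $k_j$ and a cube $\Theta_j$ of the second grid. Since $n+dN\le6dn^2$, the number of cells is at most
$$C\Lambda^{1/3}(\log\Lambda)^{2dN}\le C\Lambda^{1/2}.$$

Let $P_j$ be the Taylor polynomial of degree $r-1$ of $F^{k_j}$ at the center of $X_\pi\times\Theta_j$. We have $\ell^{r-2}\le\Lambda^{-36}$. Hence $F^{k_j}-P_j$ and its first two derivatives have norm at most $\Lambda^{-35}$ whenever $\theta\in\Theta_j$ and $x$ is within $\ell$ of $X_\pi$.

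A **certificate** for $(v,\pi)$ consists of $x\in X_\pi$, $\alpha\in\mathbb R$, and, for $j=1,\dots,N$, points $\theta_j\in\Theta_j$, numbers $\lambda_j,s_j$, vectors $a_j,b_j$ and symmetric matrices $H_j$, subject to the following conditions. Here $A_j,B_j,W_j,R_j,Q_j$ are formed from $s_j,a_j,b_j,H_j$ as in (3.2).

(C1) $\lambda_j\ge0$, $\ \sum\lambda_j=1$, $\ \|\sum\lambda_ja_j-v\|\le\Lambda^{-16}$, and $\Lambda^{-66}\le s_j\le\Lambda^{-16}$.

(C2) The residuals $\alpha+\langle v,x\rangle-s_j-P_j$, $\ (a_j,b_j)-\nabla P_j$ and $H_j-\nabla^2P_j$, evaluated at $(x,\theta_j)$, have norm at most $\Lambda^{-35}$.

(C3) $\langle b_j,\chi\rangle^2\le C_0s_j(|A_j[\chi]|+\Lambda^{-4}\|\chi\|^2)$ for all $\chi$.

(C4) $\sum\lambda_jQ_j(h,\zeta)\ge-\Lambda^{-3}(\|h\|^2+\zeta^2)$ for all $(h,\zeta)$.

**Lemma 3.4:** Every acceptable pair $(x,\alpha)$ satisfying (3.3) is part of a certificate for $v$ and some cell.

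**Proof:** Let $\|h\|^2+\zeta^2=1$. The set $\{s>\Lambda^{-16}\}$ has $w$-measure at most $\Lambda^{32}\int s^2dw\le l\Lambda^{-32}$, and on it $|Q|\le C\Lambda^{25}$. The set $\{\|\theta\|_\infty>(\log\Lambda)^2\}$ has $dt$-measure at most $Ce^{-(\log\Lambda)^2}$. Since $s\ge g\ge\Lambda^{-66}$, both $Q$ and the density of $w$ are bounded by a fixed power of $\Lambda$.

Let $w'$ be $w$ conditioned on the complement of these two sets, which is compact. By the preceding bounds, (2.3a) and (3.5),
$$\Big\|\int(a-v)\,dw'\Big\|\le C\Lambda^{-32},\qquad\int Q\,dw'\ge-C\Lambda^{-4}.$$
The vector $a$ and the quadratic form $Q$ have $n+(n+1)(n+2)/2<N$ coordinates in all. By Carathéodory's theorem, their means under $w'$ are a common convex combination of their values at $N$ points $(k_j,\theta_j)$. Take for $s_j,a_j,b_j,H_j$ the true values at these points. Then (C1), (C2) and (C4) hold, and (C3) follows from (3.4). ■

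We call a certificate **isolating** if, for every $y$ with $\|y-x\|=\Lambda^{-4}$, there are $j$ and $\theta\in\Theta_j$ such that
$$P_j(y,\theta)-\langle v,y\rangle\ge\alpha+\Lambda^{-35}.$$
In that case $\psi_v\ge\alpha$ on the whole sphere $\|y-x\|=\Lambda^{-4}$.

**Lemma 3.5:** Let $V\subset V_0$ be a cube of side $\sigma$, and let $\pi$ be a cell. The set of $v\in V$ for which $(v,\pi)$ has a certificate that is not isolating has measure at most $C\sigma^{n-1}/\Lambda$.

**Proof:** Encode a certificate by the vector $z$ with the following entries:

- $x$, $\alpha$, $\lambda_j$, $a_j$, $H_j$, and $\theta_j$ minus the center of $\Theta_j$;
- $\Lambda^8\sqrt{s_j}$, $\ \Lambda^8b_j$, and $\Lambda^{16}(\sum\lambda_ja_j-v)$;
- $\Lambda^{35}$ times the residuals in (C2).

By (C1)–(C3), $\|z\|\le C$. Regard $\Lambda$, the cubes and the coefficients of the $P_j$ as parameters. The statement that $z$ encodes a certificate which is not isolating is then a single semialgebraic condition, independent of the cell.

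Suppose that the asserted bound fails for the constant of Lemma 3.1(b). Then on a ball with center $v_0$ and radius $1/\Lambda$ there is a $C^1$ family of certificates, none isolating, with $\|Dz\|\le\Lambda$. We will show that the certificate at $v_0$ is isolating.

At any point of the ball, let a dot denote the derivative along a unit vector $\xi$. Put
$$h\triangleq\dot x,\qquad\omega_j\triangleq\dot\theta_j,\qquad\zeta\triangleq\dot\alpha+\langle\xi,x\rangle.$$
Then $h$, $\omega_j$ and $\dot\lambda_j$ are $O(\Lambda)$, while
$$\dot s_j=O(\Lambda^{-7}\sqrt{s_j}),\qquad b_j=O(\Lambda^{-8}),\qquad\dot b_j=O(\Lambda^{-7}).$$
Differentiate the residuals in (C2). Since $\sqrt{s_j}\ge\Lambda^{-33}$, we obtain

$$\langle a_j-v,h\rangle+\langle b_j,\omega_j\rangle-\zeta=-\dot s_j+O(\Lambda^{-34})=O(\Lambda^{-1}\sqrt{s_j}),\tag{3.8}$$
$$(\dot a_j,\dot b_j)=H_j(h,\omega_j)+O(\Lambda^{-34}).\tag{3.9}$$

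Averaging (3.8) with the weights $\lambda_j$ and using (C1) gives $\zeta=O(\Lambda^{-7})$. Returning to (3.8), we get $\langle a_j-v,h\rangle=O(\Lambda^{-7})$ for every $j$.

The derivative of $\sum\lambda_ja_j-v$ is $O(\Lambda^{-15})$, and $\sum\dot\lambda_j=0$. Taking the inner product with $h$, we find that $\sum\lambda_j\langle\dot a_j,h\rangle=\langle\xi,h\rangle+O(\Lambda^{-6})$. Hence, by (3.9),

$$\sum\lambda_jH_j[h,\omega_j]=\langle\xi,h\rangle+O(\Lambda^{-6}).\tag{3.10}$$

Next we replace the true velocity $\omega_j$ by the regularized one. By (3.9), $f_j\triangleq B_jh-A_j\omega_j=O(\Lambda^{-7})$. The difference
$$\chi_j\triangleq W_jh-\omega_j=(A_j^2+\Lambda^{-8}I)^{-1}(A_jf_j-\Lambda^{-8}\omega_j)$$
therefore satisfies $\chi_j=O(\Lambda)$ and $A_j\chi_j=O(\Lambda^{-3})$. Consequently
$$H_j[h,W_jh]-H_j[h,\omega_j]=2\langle\chi_j,f_j\rangle-A_j[\chi_j]=O(\Lambda^{-2}).$$
By (C3), $\langle b_j,\chi_j\rangle=O(\Lambda^{-1}\sqrt{s_j})$. Adding this to (3.8), we get $\Lambda R_j^2/s_j=O(\Lambda^{-1})$. Substitute these estimates and (3.10) into (C4). It follows that, throughout the ball,

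$$\langle\xi,Dx\,\xi\rangle\ge-C\Lambda^{-1}\|\xi\|^2,\qquad\|\nabla\alpha+x\|\le C\Lambda^{-7}.\tag{3.11}$$

Let $\|y-x(v_0)\|=\Lambda^{-4}$, and let the constant $L\ge1$ bound $\|\nabla^2_{xx}P_j\|$ for $x$ within $\ell$ of $X_\pi$ and $\theta\in\Theta_j$. By Taylor's theorem, (C1) and (C2), every $v$ in the ball satisfies
$$\sum\lambda_j(v)P_j(y,\theta_j(v))-\langle v_0,y\rangle\ge\alpha(v)+\langle v-v_0,y\rangle-\frac L2\|y-x(v)\|^2-C\Lambda^{-16}.$$
By (3.11) and Lemma 3.2, for some $v$ the right side is at least
$$\alpha(v_0)+\frac{\Lambda^{-10}}{16L}-C\Lambda^{-11}\ge\alpha(v_0)+\Lambda^{-35}.$$
So the certificate at $v_0$ is isolating, which is a contradiction. ■

**Theorem 3.6:** Suppose that Assumption 2 holds. There is a constant $C$ with the following property. For each cube $V\subset V_0$ of side $\sigma$ and each $\bar\mu\in(0,1/C]$, there is a set $E\subset V$ with

$$\operatorname{meas}E\le C\sigma^{n-1}\bar\mu^{1/64}\tag{3.12}$$

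such that, for all $v\in V\setminus E$ and all acceptable pairs with $x\in X$ and $\mu\le\bar\mu$, the component of $\{\psi_v<\alpha\}$ containing $x$ lies within distance $16\mu^{1/8}$ of $x$. This component contains a local minimizer of $\psi_v$.

**Proof:** Let $E$ be the union of the sets in Lemma 3.5, over all cells and all powers of two $\Lambda>\frac12\bar\mu^{-1/32}$. Its measure is at most $C\sigma^{n-1}\sum\Lambda^{-1/2}$, which gives (3.12).

Given $v\notin E$ and a pair as stated, choose the power of two satisfying (3.3). The certificate of Lemma 3.4 is isolating. Hence the component lies in the ball about $x$ of radius $\Lambda^{-4}<16\mu^{1/8}$. Since $\psi_v=\alpha$ on the boundary of the component, the minimum of $\psi_v$ over its closure is attained inside it. ■

The next lemma is of a standard type, and we prove it for completeness.

**Lemma 3.7:** Suppose that Assumption 2 holds. For almost every $v$, the function $\psi_v$ has finitely many stationary points in $X$, and its values at these points are distinct.

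**Proof:** By Taylor's theorem, there is an $L\ge1$ such that, for $x,y\in X$ and $v\in\partial\psi(x)$,

$$\psi(y)\ge\psi(x)+\langle v,y-x\rangle-\frac L2\|y-x\|^2.\tag{3.13}$$

If also $x'\in X$ and $v'\in\partial\psi(x')$, two applications of (3.13) give $\langle v'-v,x'-x\rangle\ge-L\|x'-x\|^2$ and

$$|\psi_{v'}(x')-\psi_v(x)+\langle v'-v,x\rangle|\le\|v'-v\|\,\|x'-x\|+\frac L2\|x'-x\|^2.\tag{3.14}$$

Thus, on the graph of $\partial\psi$ over $X$, both $x$ and $v$ are Lipschitz functions of $z=v+(L+1)x$, which ranges over a compact set.

By the area formula ([Fed.1], 3.2.3), almost every $v$ has finitely many preimages $z$, and at each of them the derivative of $z\mapsto v$ exists and is invertible. The points with invertible derivative are covered by countably many Borel sets on which this map has a Lipschitz inverse ([Fed.1], 3.2.2). So, outside a null set of tilts, the stationary points lie on countably many Lipschitz branches $x_j(v)$.

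Let $v$ be a density point of the set where $\psi_v(x_i(v))=\psi_v(x_j(v))$, and let it belong to this set. For $v'$ in the set, (3.14) gives $\langle v'-v,x_i(v)-x_j(v)\rangle=O(\|v'-v\|^2)$. Hence $x_i(v)=x_j(v)$. ■

For analytic data we can treat the test (2.3c) with every $q\ge2d-1$. We use the theorem that parametric integrals of integrable globally subanalytic functions are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [Com.1, Clu.1].

**Lemma 3.8:** Suppose that each $\phi^k$ is real analytic near $\mathbb R^n\times T$. For almost every $v$ the following holds. If pairs $(x_i,\alpha_i)$ satisfy (2.3a) and (2.3c), $x_i\to\hat x$ and $g_i\to0$, then $\hat x$ is a local minimizer of $\psi_v$.

**Proof:** It suffices to consider $v\in V_0$ and $\hat x$ in the interior of $X$. There $p_v$, its derivatives, and $e\triangleq\int(a-v)\,dw$ are definable. Also $g\to0$ if and only if $p_v\to\infty$. Hence the set of tilts for which the assertion fails is definable.

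Suppose that this set has positive measure. Then it contains a ball on which a limit $\hat x(v)$ that is not a local minimizer can be chosen as a definable $C^1$ function.

For fixed $v$, consider the distance from $\hat x(v)$ to the set of $x$ belonging to a pair that passes both tests and has $p_v=\gamma$. This is a definable function of $\gamma$ with lower limit zero as $\gamma\to\infty$, so it tends to zero. We can therefore select such pairs $(x(v,\gamma),\alpha(v,\gamma))$ definably, for large $\gamma$, with $x(v,\gamma)\to\hat x(v)$.

By (2.3a), $\|e\|\le K\mu^m$. Thus $(x(\cdot,\gamma)-\hat x,\ e(\cdot,\gamma))$ tends to zero pointwise. By Lemma 3.1(a), its derivative tends to zero in measure, and hence almost everywhere along a sequence $\gamma\to\infty$.

At such a point, differentiate along $\xi$, with $h$ and $\zeta$ as in Lemma 3.5. Then $\dot s=-u$. Since $p_v$ is constant, $\int u\,dw=0$, that is, $\zeta=\langle e,h\rangle$. Differentiating $e$, we obtain
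$$\langle\dot e+\xi,h\rangle=\int\Big(\phi_{xx}[h]+\frac{mu^2}s\Big)dw.$$
The left side tends to $\langle\xi,D\hat x\,\xi\rangle$, so $\int u^2s^{-1}dw$ is bounded. Moreover $\zeta^2/g\le C\mu^{2m-2}\to0$. Replacing $u$ by $u+\zeta$ therefore changes the right side by $o(1)$. Now (2.2) and (2.3c) give $\langle\xi,D\hat x\,\xi\rangle\ge0$, almost everywhere and hence throughout the ball.

By Lemma 2.1(c) and (3.14), $\hat\alpha(v)\triangleq\psi_v(\hat x(v))$ has gradient $-\hat x(v)$. Let $v_0$ be the center of the ball, and let $y$ be near $\hat x(v_0)$. Then (3.13), and Lemma 3.2 with $\kappa=0$, give, for a suitable $v$,
$$\psi_{v_0}(y)\ge\hat\alpha(v)+\langle v-v_0,y\rangle-\frac L2\|y-\hat x(v)\|^2\ge\hat\alpha(v_0).$$
So $\hat x(v_0)$ is a local minimizer, which is a contradiction. ■

We can now state the main result. Part (a) contains Theorem 3.5 of [Pol.1] and extends it only slightly. Part (b) is the new assertion.

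**Theorem 3.9:** Let $q\ge2d-1$.

(a) Suppose that Assumption 1 holds. For every $v$, each accumulation point of a sequence constructed by Algorithm 1, with or without a curvature test, satisfies $0\in\partial\psi_v(\hat x)$.

(b) Suppose that one of the following holds:

 (i) Assumption 2 is satisfied and Step 2 uses (2.3b);

 (ii) Assumption 2 is satisfied, $q\ge33d$, and Step 2 uses (2.3c);

 (iii) the $\phi^k$ are real analytic near $\mathbb R^n\times T$ and Step 2 uses (2.3c).

Then, for all $v$ outside a null set, every sequence constructed by Algorithm 1 has at most one accumulation point, and this point is a strict local minimizer of $\psi_v$. In particular, every bounded sequence converges to a strict local minimizer. The null set does not depend on the initial points, the $\eta_i$, or the method used in Step 2.

**Proof:** (a) By construction,
$$\psi_v(x_{i+1})<\beta_i\le\tfrac12\big(\psi_v(x_{i-1})+\psi_v(x_i)\big)+\eta_i.$$
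Lemma 3.2 of [Pol.1] states that a sequence with $\gamma_{i+1}\le\frac12(\gamma_i+\gamma_{i-1})+\eta_i$, where $\eta_i\ge0$ is summable, converges or tends to $-\infty$. If there is an accumulation point $\hat x$, it follows that $\psi_v(x_i)\to\psi_v(\hat x)$ and $\beta_i-\psi_v(x_{i+1})\to0$. Now apply Lemma 2.1(c).

(b) Exhaust $\mathbb R^n$ by countably many cubes $X$ and $V=V_0$, and discard the null sets of Lemma 3.7. By the proof of (a), all accumulation points are stationary and have the same value. So there is at most one, say $\hat x$.

In case (iii), discard also the null set of Lemma 3.8. Then $\hat x$ is a local minimizer.

In cases (i) and (ii), discard for each choice of cubes the intersection of the sets $E$ of Theorem 3.6 over $\bar\mu=2^{-j}$. This intersection is null by (3.12). The scales of the pairs $(x_{i+1},\beta_i)$ tend to zero along a subsequence converging to $\hat x$. By Theorem 3.6, $\hat x$ is then a limit of local minimizers. These are stationary, and stationary points are isolated, so $\hat x$ is itself a local minimizer.

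Finally, a local minimizer that is an isolated stationary point is strict, since nearby points with the same value would be local minimizers too. ■

## 4. EXAMPLES

In this section $a$ and $b$ have new meanings.

**Example 4.1** (No active manifold). Let $f\in C^\infty(\mathbb R)$ vanish on a Cantor set $S$ of positive measure and have a simple zero in each gap. Let $\psi=\max\{f,-f\}-x^2/2$.

Since $f$ is flat on $S$, each $\hat x\in S$ is a strict local maximizer of $\psi_{-\hat x}$, and $\psi$ is differentiable there. Kinks of $\psi$ accumulate at $\hat x$, so no interval is an active manifold in the sense of [Dav.1]. Neither is $\{\hat x\}$, because nearby subgradients of $\psi_{-\hat x}$ tend to zero. Theorem 3.9(b) nevertheless applies. ■

**Example 4.2** (The null set is needed). Let $n=1$, $d=2$, $v=0$, and
$$\phi^\pm(x,t)=-\tfrac12x^2-\big(x\mp(t^1+t^2)\big)^2.$$
For $|x|\le2$ we have $\psi(x)=-x^2/2$ and $p_0(x,\alpha)=J(x,\alpha+x^2/2)$, where
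$$J(x,g)=\int_{-2}^2\frac{\min\{|a|,2-|a|\}}{(g+(x-a)^2)^q}\,da.$$
Integrating by parts twice gives $J_{xx}(0,g)\ge2g^{-q}-4$. Also
$$J_g(0,g)\ge-q\int_{\mathbb R}|a|(g+a^2)^{-q-1}da=-g^{-q}.$$
Hence $\partial_x^2p_0(0,\alpha)\ge\alpha^{-q}-4$. By symmetry, $\partial_xp_0$ and $\partial_x\partial_\alpha p_0$ vanish at $x=0$.

For small $\alpha$, the barrier therefore has a positive definite Hessian and a strict local minimum in $x$ at the nondegenerate maximizer of $\psi$. If the $\eta_i$ are small, $x_i\equiv0$ is a run of Algorithm 1. ■

The last example shows that, for $n=2$, linear growth of $r$ with $d$ is necessary. It adapts a construction of Whitney [Whi.1].

**Proposition 4.3:** Let $d\ge2$ and $q\ge2d-1$. There is a problem with $n=l=2$, whose data are quadratic in the design variable with coefficients in $C^{d-1}(T)$, that has the following property. For every tilt in a nonempty open set, Algorithm 1 has a run that passes all the tests (2.3) and converges to a point which is not a local minimizer.

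**Proof:** Let $M=2^d$ and choose $\varrho\in(2^{-d/(d-1)},1/2)$. Then
$$M\varrho^{d-1}>1,\qquad M\varrho^d<1,\qquad M^2\varrho^d>1.$$
In the interior of $T$, choose pairwise disjoint closed cubes $T_0,\dots,T_{M-1}$ of side $\varrho$, and a closed ball $U$ disjoint from them. Let $S_j$ be the homothety of $T$ onto $T_j$. For a small $\kappa>0$, choose $C^\infty$ functions $a_0,b_0:T\to[0,1]$ such that:

- $(a_0,b_0)=(0,1)$ near $\partial T$, and $(a_0,b_0)=(j/M,M^{-2})$ near $T_j$;
- $b_0\ge M^{-2}$ outside $U$;
- $a_0=0$ and $b_0\ge\kappa$ on $U$, and $b_0=\kappa$ on the concentric ball of half the radius.

Define continuous functions $a,b$ by $(a,b)=(a_0,b_0)$ on the shell $T\setminus\bigcup T_j$, and
$$a(S_jt)=\frac{j+a(t)}M,\qquad b(S_jt)=\frac{b(t)}{M^2}.$$
Then $a$ and $b-1$ are sums of rescaled copies of $a_0$ and $b_0-1$. Generation $i$ contributes $O((M\varrho^{d-1})^{-i})$ in the $C^{d-1}$ norm, so $a,b\in C^{d-1}$.

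The cubes of generation $i$ have volume $\varrho^{di}$ and are indexed by $0\le j<M^i$. On the cube $(i,j)$ we have $a\in[j,j+1]M^{-i}$ and $b\le M^{-2i}$. At each point of its shell, either $b\ge M^{-2i-2}$, or else $a=jM^{-i}$ and $b\ge\kappa M^{-2i}$. The shells fill $T$ up to a null set.

Put $s^0(x,t)\triangleq(x-a(t))^2+b(t)$. Its minimum over $t$ is zero for $x\in[0,1]$. Let
$$\phi^\pm(x,y,t)=-\varepsilon x^2-s^0(x,t)\pm y,\qquad v=(-2\varepsilon\hat x,\omega),\qquad\hat x\in(0,1),\quad\omega\in(\tfrac13,\tfrac12).$$
For $x\in[0,1]$,
$$\psi_v=\hat\psi-\varepsilon(x-\hat x)^2+|y|-\omega y,\qquad\hat\psi\triangleq\varepsilon\hat x^2.$$
Thus $(\hat x,0)$ is not a local minimizer.

For large $k$, let $I=[j_0,j_0+1]M^{-k}$ contain $\hat x$, and put
$$\gamma=\kappa M^{-2k},\qquad\tau=\gamma^m\varrho^{-dk},\qquad\lambda_\pm=\frac{1\pm\omega}2,\qquad J(x,g)=\int_T(g+s^0)^{-q}dt.$$
For $x\in I$, replace $(y,\beta)$ by the gaps $g_\pm>0$ of the two components. Then

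$$\Pi\triangleq\beta+\tau p_v=\hat\psi-\varepsilon(x-\hat x)^2+\sum_\pm\big[\lambda_\pm g_\pm+\tau J(x,g_\pm)\big].\tag{4.1}$$

At an endpoint of $I$, we have $s^0=\gamma$ on a set of measure $c\varrho^{dk}$. Each bracket in (4.1) is therefore at least $c_0\gamma$ there, with $c_0$ independent of $\kappa$ and $k$.

Now let $\bar x=(j_0+\frac13)M^{-k}$. Its distance from $M^{-i}\mathbb Z$ is at least $\frac13M^{-\max\{i,k\}}$. Hence, on the shell $(i,j)$,
$$s^0(\bar x,t)\ge c\,(1+|j-M^i\bar x|)^2\cdot\begin{cases}M^{-2i},&i\ge k,\\ \sqrt\kappa\,M^{-k-i},&i<k.\end{cases}$$
Summing over $j$ and then $i$, we obtain, for $g\le\gamma$,
$$J(\bar x,g)\le C\sum_{i\ge k}\varrho^{di}M^ig^{1/2-q}+C\sum_{i<k}\varrho^{di}\kappa^{-q/2}M^{q(k+i)}\le C\sqrt\kappa\,\varrho^{dk}g^{-q},$$
with $C$ independent of $\kappa$ and $k$. Take $g_\pm=\kappa^{1/(4q)}\gamma$, and fix $\kappa$ so small that each bracket at $\bar x$ is at most $c_0\gamma/2$.

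On $I$ we have $\varepsilon(x-\hat x)^2\le\varepsilon\gamma/\kappa$. So, for small $\varepsilon$, the minimum of $\Pi$ over $I\times(0,\infty)^2$ is attained with $x$ interior to $I$, and $g_\pm=O(\gamma)$ there. This minimizer passes all the tests (2.3). As $k\to\infty$, it satisfies $(x,y)\to(\hat x,0)$ and $\beta\to\hat\psi$.

It remains to show that $\psi_v>\hat\psi$ at this point. Stationarity gives
$$\lambda_\pm=q\tau\int_T(g_\pm+s^0)^{-m}dt.$$
Since $\lambda_+\ge2\lambda_-$, it follows that $g_-\ge2^{1/m}g_+$. Restricting the integral to a cube $(k+i,j)$ with $x\in[j,j+1]M^{-k-i}$, we also get
$$g_-\ge\gamma\big(\varrho^{di/m}-2M^{-2i}/\kappa\big).$$
For a fixed large $i$, the right side is a positive multiple of $\gamma$. Hence, if $\varepsilon$ is small enough, independently of $k$, $\hat x$ and $\omega$,
$$\psi_v-\hat\psi=\lambda_-(g_--g_+)-\varepsilon(x-\hat x)^2>0.$$

Start Algorithm 1 from points with values above $\hat\psi$. Inductively $\alpha_i>\hat\psi$, so Step 2 may return the above minimizer for some $k\ge i$ large enough that $\beta\le\alpha_i$. This run converges to $(\hat x,0)$. ■

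## 5. CONCLUSION

For sufficiently smooth data and almost every tilt, a curvature test raises the conclusion of the Polak–Higgins–Mayne theorem from stationarity to strict local minimality. No hypothesis on the inner maximizers is required. With $d=q=1$ and analytic data, the result applies to their Algorithm 2 as it stands, provided that the inner solver also enforces (2.3c).

Two questions remain open. We have not treated the test (2.3c) for nonanalytic data when $q<33d$; for such data the original barrier is covered through (2.3b). Also, although the order of $r$ in $d$ is right for $n=2$, we do not know whether $r$ must grow with $n$, and we have not optimized the numerical constants. As in [Pol.1], the integrals are assumed to be evaluated exactly.

## 6. APPENDIX: A PROCEDURE FOR SOLVING THE INNER PROBLEM

Suppose that Assumption 2 holds. Fix $\mu\in(0,1]$ and put $\tau=\mu^m/q$. For each $x$, let $\beta(x)$ be the unique level at which the pair has scale $\mu$. It minimizes $\beta+\tau p_v(x,\beta)$ over $\beta$. Denote the minimum value by $\Psi(x)$. By Lemma 2.1(a),

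$$\psi_v<\beta<\Psi\le\psi_v+2l\mu.\tag{A.1}$$

We have $\nabla\Psi=\tau\nabla_xp_v$, and $\nabla^2\Psi$ is $\tau$ times the Schur complement of $\partial_\alpha^2p_v>0$ in $\nabla^2p_v$. The following is a standard gradient and negative curvature method.

**Algorithm A.**

*Data:* $y\in\mathbb R^n$, $\mu\in(0,1]$, and a small constant $c_1>0$.

*Step 1:* If $\|\nabla\Psi(y)\|>\tau K$, let $h$ be the unit steepest descent direction and go to Step 3.

*Step 2:* If $\nabla^2\Psi(y)\succeq-\tau KI$, return $(y,\beta(y))$. Otherwise let $h$ be a unit eigenvector for the least eigenvalue, with $\langle h,\nabla\Psi(y)\rangle\le0$.

*Step 3:* Replace $y$ by $y+c_1\mu^{m+4}h$ and go to Step 1. ■

The returned pair satisfies (2.3a) and (2.3b). To bound the number of steps, note that $\nabla\Psi$ and $\nabla\beta$ are means of $\nabla_x\phi^k-v$, with weights proportional to $s^{-m}$ and $s^{-m-1}$ respectively. On compact sets, therefore,
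$$\|\nabla_xs\|\le C,\qquad\|\nabla_x^2s\|\le C/g,\qquad\|\nabla^2\Psi\|\le C/g,\qquad\|\nabla^3\Psi\|\le C/g^2\le C\mu^{-4}.$$
For small $c_1$, each step lowers $\Psi$ by at least $c\mu^{3m+8}$. If the level set $\{\psi_v\le\psi_v(y)+2l\mu\}$ of the initial point is bounded, Algorithm A stops after $O(\mu^{-3q-11})$ steps. Started from $y_i$ with $2l\mu\le\alpha_i-\psi_v(y_i)$, it returns a level at most $\alpha_i$, by (A.1). It thus implements Step 2 of Algorithm 1.

Combining this count with Theorem 3.6 gives a complexity bound for approaching an exact local minimizer.

**Corollary A.1:** Suppose that Assumption 2 holds, and that the sets $\{\psi_v\le\psi_v(x_0)+1\}$, $v\in V_0$, lie in a common cube. Let $\varepsilon,\delta,\sigma\in(0,1]$, and draw $v$ uniformly from a cube of side $\sigma$ in $V_0$. Run Algorithm A from $x_0$ with
$$\mu=c\min\{\varepsilon^8,(\sigma\delta)^{64}\}.$$
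It stops after $O(\mu^{-3q-11})$ steps. With probability at least $1-\delta$, its output is within $\varepsilon$ of a local minimizer of $\psi_v$. The exponents do not depend on $n$, although the constants depend on the problem. ■
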